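# Dictionary-Independent Limits of Koopman Lifting in Gaussian Reference Tracking and Multi-Step Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based MPC lifts the state but keeps the input linear, which leaves a structural bias. This paper bounds what lifting can achieve despite that bias, uniformly over dictionaries, horizons and learning methods. The closed-loop results concern unconstrained tracking from a fixed initial state. The state and input references are Gaussian, with covariance proportional to the inverse cost weight and a mean consistent with the plant. For every continuous plant, the regret against optimal full-preview control is at least the energy of the part of the closed-loop trajectory that is nonlinear in the reference. For an odd plant started at rest with zero-mean white references, the regret grows at least linearly in time unless the plant responds linearly. If the plant has incremental gain $g$, a linear controller with the same preview has at most $1+g^2$ times the regret of Koopman-MPC, and this factor cannot be lowered below $1+g^2/3$. The proofs rest on Gromov's waist inequality. For multi-step prediction of Lipschitz plants under smooth excitation, we also bound the benefit of lifting by a dimension-free ratio of state spread to control authority.

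## 1 Introduction

Model predictive control (MPC) is easiest to deploy when each sampling instant requires only a convex quadratic program (QP). Koopman-based MPC keeps this form for a nonlinear plant by passing the measured state through a dictionary $\Psi$ of observables, while the inputs enter linearly [2]. Over a horizon $H$, the prediction is

$$
(x_{t+1},\dots,x_{t+H})\approx \mathbf E\Psi(x_t)+\mathbf F\,(u_t,\dots,u_{t+H-1}). \tag{1}
$$

Tan et al. [1] learn $\mathbf E$ and $\mathbf F$ directly by least squares and bound the estimation error. Their bound leaves one term unevaluated, namely the error of the best predictor of the form (1). This term contains a structural bias that no dictionary removes. They also observe that better prediction need not give better control.

Together, these points raise a basic question. With unlimited data and an unrestricted dictionary, how much of the gap between linear control and nonlinear MPC can (1) close?

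### 1.1 Related work

Exact lifted models that are linear in the input exist only under strong structural conditions [3–6]. In particular, Shang et al. [4] characterize the plants that admit exact input-affine multi-step predictors, and Heeg and Worthmann [5] study the limitations of time-invariant lifted models. Failure of exactness does not exclude a lifted controller that is far better than every linear one.

Robust Koopman-MPC theory gives stability and feasibility when the model error is small enough [7–9]. The comparisons in [1,10] concern direct versus recursive prediction. Nonlinear input transformations [11] and bilinear lifts [12] enlarge the model class. To our knowledge, none of these works gives a lower bound on closed-loop regret, or a comparison with linear control, that holds for all dictionaries.

Several of our tools are classical. The geometric lemma is a second-moment form of Gromov's waist theorem [13]; see [14–16] for detailed proofs and variants. The margin in Section 2.2 is an incremental version of the stability margin defined through parallel projections [17]. Gaussian regression underlies the theory of best linear approximations [18], and nonlinearity measures have been used to design linear controllers [19].

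### 1.2 Contributions

The closed-loop results hold for unconstrained tracking from a fixed initial state. They require Gaussian references matched to the cost weight (Assumption 1) and a consistent mean reference (Assumption 2).

1. For every continuous plant, the regret of Koopman-MPC is at least its closed-loop nonlinear distortion. It has a positive, dictionary-independent floor unless the input-to-state map is affine (Theorem 1).
2. For odd plants started at rest with zero-mean white references, this floor is at least proportional to the run length (Theorem 2).
3. If some linear feedback has incremental margin $b>0$, a linear controller with the same preview has at most $b^{-2}$ times the regret (Theorem 3). Without feedback this factor is $1+g^2$, and at least $1+g^2/3$ is necessary (Proposition 2).

None of these results requires the nonlinearity to be small. The reason for them is that the first move of the QP sees the reference through only $n_u$ fixed linear signals per step. Any controller with this property pays at least the optimal cost of a *linear* plant. The waist inequality shows that optimal control of a *nonlinear* plant pays at most that cost.

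Theorem 4 treats the prediction error used in [1]. It assumes Lipschitz dynamics, a Poincaré inequality for the initial state, inputs with finite Fisher information, and a nonsingular averaged Gramian. It shows that a small structural bias forces an unlifted affine predictor to be accurate as well. Table 1 places these results in context.

**Table 1. Comparison with related results on input-linear Koopman models.**

| Work | Quantity | Type of result |
|---|---|---|
| Multi-step EDMD [1] | Estimation error | Upper bound; bias left unevaluated |
| Embedding theory [3–6] | Exact representation | Structural conditions |
| Robust Koopman-MPC [7–9] | Stability, feasibility | Sufficient conditions |
| Theorems 1–3 | Unconstrained Gaussian tracking regret | Lower bounds for all dictionaries |
| Theorem 4 | Bias under smooth excitation | Lower bound for all dictionaries |

### 1.3 Notations

For $W\succ0$, let $\|z\|_W^2=z^\top Wz$, and let $\operatorname{dist}_W$ be the associated distance. The Frobenius norm is $\|\cdot\|_F$, and $\|Y\|_{L^2}^2=\mathbb E\|Y\|^2$. A map $G$ is odd if $G(-z)=-G(z)$. All dictionaries and controllers are Borel measurable.

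## 2 Problem Formulation and Preliminaries

Consider the plant

$$
x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^{n_x},\quad u_t\in\mathbb R^{n_u}, \tag{2}
$$

where $f$ is continuous. Fix an initial state $x_0$ and a run length $T$, and set $p=Tn_x$, $d=Tn_u$ and $D=p+d$. An input sequence $U=(u_0,\dots,u_{T-1})$ produces the states $X(U)=(x_1,\dots,x_T)$. The trajectories of the plant form the closed set

$$
\mathcal M=\{(X(U),U):U\in\mathbb R^d\}\subset\mathbb R^D .
$$

A reference $w=(r,s)\in\mathbb R^D$ consists of state targets $r_1,\dots,r_T$ and input targets $s_0,\dots,s_{T-1}$. A controller is a map $w\mapsto U$. This includes feedback, since the states are determined by past inputs. For a controller with trajectory $z\in\mathcal M$, define

$$
J=\mathbb E\|z-w\|_W^2,\qquad J^\star=\mathbb E\operatorname{dist}_W(w,\mathcal M)^2,\qquad \mathbf{Reg}=J-J^\star . \tag{3}
$$

Nonlinear MPC attains $J^\star$ if it uses the exact model, plans to the end of the run, and is solved globally. We call the weight $W\succ0$ *standard* if $W=\operatorname{blkdiag}(Q,\dots,Q,R,\dots,R)$.

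**Assumption 1.** The reference is $w=\bar w+\tau W^{-1/2}\xi$, where $\xi\sim\mathcal N(0,I_D)$, $\tau>0$, and $\bar w=(\bar r,\bar s)$ is deterministic.

For standard $W$, the references are white and each error is weighted by the inverse variance of its target. A general $W$ allows correlated references with a matching frequency weight. The amplitude $\tau$ is arbitrary.

### 2.1 Condensed Koopman-MPC formulation

Let $\mathbf r_t$ and $\mathbf s_t$ collect the targets in the horizon at time $t$. Near the end of the run, the horizon is shortened or padded with fixed targets. Koopman-MPC solves

$$
\min_V\ \|\mathbf E\Psi(x_t)+\mathbf FV-\mathbf r_t\|_{\bar Q}^2+\|V-\mathbf s_t\|_{\bar R}^2 \tag{4}
$$

and applies the first block of $V$. The dictionary, the horizon, the matrices $\mathbf E,\mathbf F$, and the tuning weights $\bar Q\succeq0$, $\bar R\succ0$ are arbitrary. They may vary with $t$, but they are fixed before the run. Thus (4) covers single-step and multi-step extended dynamic mode decomposition (EDMD), neural dictionaries, and models trained on the closed-loop cost. Input constraints are discussed in Section 5.3.

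### 2.2 Linear controllers

A *linear controller* has the form $u_t=Lx_t+\ell_t(w)$, where $L$ is a matrix and each $\ell_t$ is affine. Let $\mathcal N_L\subset\mathbb R^D$ be the subspace defined by $u_0=0$ and $u_t=Lx_t$ for $1\le t<T$. The *incremental margin* of $L$ is

$$
b=\inf_{z\ne z'\in\mathcal M}\frac{\operatorname{dist}_W(z-z',\mathcal N_L)}{\|z-z'\|_W}\in[0,1]. \tag{5}
$$

For standard $W$ and $L=0$, we have $b^{-2}=1+g^2$. Here the *incremental gain* $g$ is the Lipschitz constant of $U\mapsto X(U)$ in the norms weighted by $R$ and $Q$. For example, suppose that

$$
\|f(x,u)-f(x',u')\|_Q\le\rho\|x-x'\|_Q+g_0\|u-u'\|_R,\qquad \rho<1 .
$$

Then Young's inequality gives $g\le g_0/(1-\rho)$ for every $T$.

## 3 Fixed-Gain Structure of Koopman-MPC

Call a controller *fixed-gain* if $U=\pi(Kw)$ for some matrix $K\in\mathbb R^{d\times D}$ and some map $\pi$. The map $\pi$ may be nonlinear or discontinuous.

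**Lemma 1.** Koopman-MPC (4) is fixed-gain. More precisely, there are affine functions $v_t(w)\in\mathbb R^{n_u}$ such that $u_t$ and $x_{t+1}$ are functions of $v_0,\dots,v_t$.

*Proof.* Let $S$ be the first block row of $(\mathbf F^\top\bar Q\mathbf F+\bar R)^{-1}$. Solving (4) gives

$$
u_t=\Gamma\,\mathbf E\Psi(x_t)+v_t,\qquad \Gamma=-S\mathbf F^\top\bar Q,\qquad v_t=S(\mathbf F^\top\bar Q\mathbf r_t+\bar R\mathbf s_t). \tag{6}
$$

The claim follows by induction on $t$. The matrix $K$ stacks the linear parts of the $v_t$. ∎

**Remark 1.** The same induction applies to every law $u_t=\chi_t(x_0,\dots,x_t,v_0,\dots,v_t)$. This includes delay dictionaries, observers, nonlinear pre-stabilization, and dimension-preserving input transformations such as those in [11].

For an orthogonal projection $\Pi$ of rank $d$, define

$$
\hat w_\Pi=\bar w+\tau W^{-1/2}\Pi\xi .
$$

This is the point nearest to $w$ in a $d$-dimensional affine subspace through $\bar w$.

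**Lemma 2 (Cost decomposition).** Under Assumption 1, every fixed-gain controller satisfies

$$
J=p\tau^2+\mathbb E\|z-\hat w_\Pi\|_W^2 \tag{7}
$$

for a rank-$d$ orthogonal projection $\Pi$ that depends only on $K$ and $W$.

*Proof.* Choose $\Pi$ so that its range contains the row space of $KW^{-1/2}$. Then $z$ and $\hat w_\Pi$ are functions of $\Pi\xi$. The remainder $w-\hat w_\Pi=\tau W^{-1/2}(I-\Pi)\xi$ is centered and independent of $\Pi\xi$. Its mean squared $W$-norm is $(D-d)\tau^2=p\tau^2$. ∎

## 4 Theoretical Analysis

For a linear plant with $\bar w\in\mathcal M$, the optimal cost is exactly $p\tau^2$. By (7), Koopman-MPC cannot go below this value on any plant. We now show that the optimal cost does not exceed it.

### 4.1 Analysis framework and assumptions

The mean reference must be compatible with the plant. Otherwise $J^\star$ can be arbitrarily large.

**Assumption 2.** One of the following holds.

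- (i) The map $f$ is odd, $x_0=0$, and $\bar w=0$.
- (ii) The initial state $x_0$ and the nominal input $\bar s$ are arbitrary, and $\bar r$ minimizes $J^\star$.

The minimizer in (ii) exists because $J^\star$ is continuous in $\bar r$ and, by continuity of $X$, tends to infinity with $\|\bar r\|$. For an affine plant it is $\bar r=X(\bar s)$. Neither case depends on the controller being evaluated.

**Lemma 3 (Waist lemma, after Gromov [13]).** Let $1\le p<D$, let $G:\mathbb R^D\to\mathbb R^p$ be continuous, and let $\eta>0$. There are a vector $y$ and a finite partition of $\mathbb R^D$ into convex cells, up to a null set, with the following property. If $\xi\sim\mathcal N(0,I_D)$ and $c(\xi)$ is the conditional mean of $\xi$ given its cell, then

$$
G(c(\xi))=y\ \text{ almost surely},\qquad \mathbb E\|\xi-c(\xi)\|^2\le p+\eta .
$$

If $G$ is odd, one can take $y=0$.

*Proof.* See Appendix A. ∎

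**Proposition 1.** Under Assumptions 1 and 2, $J^\star\le p\tau^2$.

*Proof.* Write $(0,\bar s)+\tau W^{-1/2}\xi=(\tilde X,\tilde U)$ and define $G(\xi)=\tilde X-X(\tilde U)$. Apply Lemma 3. The identity $G(c(\xi))=y$ says that

$$
z=(-y,\bar s)+\tau W^{-1/2}c(\xi) \tag{8}
$$

belongs to $\mathcal M$. When $\bar r=-y$, this trajectory has cost $\tau^2\mathbb E\|\xi-c(\xi)\|^2\le\tau^2(p+\eta)$.

In case (i), $G$ is odd, so we may take $y=0=\bar r$. In case (ii), the minimizing $\bar r$ does at least as well as $-y$. Letting $\eta\to0$ proves both cases. ∎

### 4.2 Regret of Koopman-MPC

For a controller of finite cost, let $z^{\rm a}$ be the least-squares affine regression of $z$ on $w$. We call $\mathbb E\|z-z^{\rm a}\|_W^2$ its *nonlinear distortion*. Define also

$$
\theta^2=\min_{\operatorname{rank}\Pi=d}\ \mathbb E\operatorname{dist}_W(\hat w_\Pi,\mathcal M)^2 .
$$

This number measures the distance from the plant to the nearest linear behavior. It does not involve a controller.

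**Theorem 1 (Regret floor).** Under Assumptions 1 and 2, every fixed-gain controller of finite cost, and in particular every such Koopman-MPC (4), satisfies

$$
\mathbf{Reg}\ \ge\ \mathbb E\|z-\hat w_\Pi\|_W^2\ \ge\ \max\big\{\mathbb E\|z-z^{\rm a}\|_W^2,\ \theta^2\big\}, \tag{9}
$$

where $\Pi$ is given by Lemma 2. Moreover, $\theta>0$ unless $U\mapsto X(U)$ is affine.

*Proof.* The first inequality combines (7) with Proposition 1. The second holds because $\hat w_\Pi$ is affine in $w$ and $z\in\mathcal M$.

The minimum defining $\theta$ is attained by compactness. If it is zero, the closed set $\mathcal M$ contains a $d$-dimensional affine subspace. Projection onto $U$ is injective on $\mathcal M$, so it maps this subspace onto $\mathbb R^d$. The subspace is therefore all of $\mathcal M$, and $X$ is affine. ∎

The next result shows that the floor is not a transient effect.

**Theorem 2 (Persistent regret).** Let $W$ be standard, and let Assumptions 1 and 2(i) hold. Suppose that the response from rest is not linear in the inputs over some horizon $m_0$. Then there are $c>0$ and $T_0$, depending only on $f,Q,R,\tau$, such that every fixed-gain controller satisfies

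$$
\mathbf{Reg}\ge cT\qquad\text{for all }T\ge T_0 .
$$

*Proof.* Put $m=(n_x+1)m_0$ and $q=n_x+m(n_x+n_u)$. Let $\mathcal M_m\subset\mathbb R^q$ be the closed set of all $m$-step trajectories, with the initial state included as a free coordinate.

We first show that $\mathcal M_m$ contains no linear subspace $\mathcal S$ of dimension at least $mn_u$. Suppose it does, and divide time into $n_x+1$ blocks of length $m_0$. Let $\mathcal S_i\subset\mathcal S$ consist of the trajectories with zero initial state and zero inputs in the first $i$ blocks. Then

$$
\dim\mathcal S_0\ge mn_u-n_x,\qquad \mathcal S_{n_x+1}=\{0\},\qquad \dim\mathcal S_i-\dim\mathcal S_{i+1}\le m_0n_u .
$$

Hence the last inequality is an equality for some $i$. On $\mathcal S_i$, the inputs in block $i+1$ then take all values. The state at the start of that block is zero, because $f(0,0)=0$. Restricting $\mathcal S_i$ to this block shows that the $m_0$-step response from rest is linear, a contradiction.

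Now divide the run into $n=\lfloor T/m\rfloor$ windows of $m$ steps. Adjacent windows share one state, so each coordinate lies in at most two windows. Set the $x_0$ entry of $\hat w_\Pi$ to zero. After weighting and division by $\tau$, window $j$ of $\hat w_\Pi$ is a centered Gaussian vector with covariance $0\preceq C_j\preceq I_q$.

Since $\operatorname{tr}\Pi=Tn_u$ and at most $q$ coordinates are uncovered,

$$
\sum_j\operatorname{tr}C_j\ge nmn_u-q .
$$

Each trace is at most $q$. Therefore at least $n/(2q)-1$ windows have $\operatorname{tr}C_j\ge mn_u-\tfrac12$.

The matrices with $0\preceq C\preceq I_q$ and $\operatorname{tr}C\ge mn_u-\tfrac12$ form a compact set, and each has rank at least $mn_u$. The mean squared distance from the corresponding Gaussian window to $\mathcal M_m$ is continuous in $C$. By the first part of the proof it never vanishes, so its minimum $c_0$ is positive.

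Every window of $z$ lies in $\mathcal M_m$. Thus (9) gives $2\,\mathbf{Reg}\ge c_0\,(n/(2q)-1)$, which proves the claim. ∎

### 4.3 Comparison of lifted and linear control

**Theorem 3 (Benefit of lifting).** Let Assumptions 1 and 2 hold, and let $L$ have incremental margin $b>0$. Consider any Koopman-MPC (4) with finite regret $\mathbf{Reg}$. Let $\ell_t$ be the affine regression of its signal $u_t-Lx_t$ on $w$. Then $\ell_t$ is an affine function of $v_0,\dots,v_t$, and the linear controller $u_t'=Lx_t'+\ell_t$, applied to the plant (2), has regret

$$
\mathbf{Reg}^{\rm lin}\le b^{-2}\,\mathbf{Reg}. \tag{10}
$$

In particular, for standard $W$ and finite incremental gain $g$, the choice $L=0$ gives

$$
\mathbf{Reg}^{\rm lin}\le(1+g^2)\,\mathbf{Reg}.
$$

*Proof.* By Lemma 1, $u_t-Lx_t$ is a function of $v_0,\dots,v_t$. The Gaussian vector $w$ is an affine function of these signals plus an independent remainder. The remainder does not contribute to the regression, which proves the first claim. Consequently, both controllers satisfy (7) with the same $\hat w=\hat w_\Pi$.

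Let $z'$ be the trajectory of the linear controller. By construction, $z'-z^{\rm a}\in\mathcal N_L$. Let $P_0$ be the $W$-orthogonal projection onto $\mathcal N_L$, and put $P_1=I-P_0$. Then $P_1z'=P_1z^{\rm a}$. Since $z,z'\in\mathcal M$, definition (5) gives

$$
\|P_0(z'-z)\|_W\le\sqrt{b^{-2}-1}\ \|P_1(z-z^{\rm a})\|_W . \tag{11}
$$

The triangle and Cauchy–Schwarz inequalities now yield

$$
\|z'-\hat w\|_W^2\le\|P_1(z^{\rm a}-\hat w)\|_W^2+b^{-2}\Big(\|P_1(z-z^{\rm a})\|_W^2+\|P_0(z-\hat w)\|_W^2\Big).
$$

The residual $z-z^{\rm a}$ is orthogonal to every affine function of $w$, so

$$
\mathbb E\|P_1(z^{\rm a}-\hat w)\|_W^2+\mathbb E\|P_1(z-z^{\rm a})\|_W^2=\mathbb E\|P_1(z-\hat w)\|_W^2 .
$$

It follows that $\mathbb E\|z'-\hat w\|_W^2\le b^{-2}\,\mathbb E\|z-\hat w\|_W^2$. By (7) and then (9),

$$
\mathbf{Reg}^{\rm lin}-\mathbf{Reg}\le(b^{-2}-1)\,\mathbb E\|z-\hat w\|_W^2\le(b^{-2}-1)\,\mathbf{Reg}. \qquad∎
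$$

Thus lifting closes at most the fraction $1-b^2$ of the gap between the best linear controller with the same preview and $J^\star$. When $L=0$, the competing controller has a familiar form.

**Corollary 1.** In Theorem 3, let $W$ be standard, $L=0$ and $g<\infty$.

- (a) The linear controller solves the same QP (4), with $\mathbf E\Psi(x_t)$ replaced by an affine function of past inputs.
- (b) Its input sequence $U'$ is Gaussian, and some causal affine predictor $\hat x_t(U')$ satisfies

$$
\sum_{t=1}^T\mathbb E\|x'_t-\hat x_t(U')\|_Q^2\le(1+g^2)\,\mathbf{Reg}.
$$

*Proof.* By (6), $u_t'-v_t$ is the regression of $\Gamma\mathbf E\Psi(x_t)$. It lies in the range of $\Gamma$ and is affine in $v_0,\dots,v_{t-1}$. By induction, these signals are affine in $u_0',\dots,u_{t-1}'$. Applying the pseudoinverse of $\Gamma$ proves (a).

For (b), inequality (11) gives $\|z'-z^{\rm a}\|_W^2\le(1+g^2)\|z-z^{\rm a}\|_W^2$. Let $\hat x_t$ be the conditional mean of $x_t^{\rm a}$ given $u_0',\dots,u_{t-1}'$. It is affine by joint Gaussianity. Since $x_t'$ is a function of these inputs, conditioning cannot increase the error. Now apply (9). ∎

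Part (a) is the free-response structure of dynamic matrix control [20]. Part (b) says that the regret is at least $(1+g^2)^{-1}$ times the structural bias under the excitation $U'$.

**Proposition 2 (Tightness).** Let $g,\epsilon>0$. There is a smooth scalar plant satisfying Assumptions 1 and 2(i), with $T=2$, $W=I$ and incremental gain within $\epsilon$ of $g$, for which the following holds. Some Koopman-MPC has $\mathbf{Reg}>0$, and every linear controller has regret at least $(1+g^2/3-\epsilon)\,\mathbf{Reg}$.

*Proof.* See Appendix B. ∎

### 4.4 Multi-step prediction

We now turn to the identification experiment of [1], in which $x_0\sim\mu_x$ is random. Assumptions 1 and 2 are not used in this subsection.

**Assumption 3.** The following conditions hold.

- The law $\mu_x$ satisfies the Poincaré inequality $\operatorname{Var}h\le C_x\mathbb E\|\nabla h\|^2$ for Lipschitz $h$.
- The scalar input entries are i.i.d. and independent of $x_0$, with mean zero and variance one. Their density $\varrho$ is absolutely continuous on $\mathbb R$ and has finite Fisher information $\mathcal I=\int(\varrho')^2/\varrho$.
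- The states have finite second moments. On a forward-invariant set carrying $\mu_x$, the $j$-step map is $\Lambda_j$-Lipschitz in the initial state for every admissible input sequence.

The uniform law on a box with longest side $a$ has $C_x=a^2/\pi^2$. One always has $\mathcal I\ge1$, with equality for Gaussian inputs. Bounded inputs with a squared-cosine density have $\mathcal I=\pi^2/3-2<1.3$.

Write $U_j=(u_0,\dots,u_{j-1})$ and define

$$
e_j(x)=\mathbb E[x_j\mid x_0=x],\qquad F_j=\mathbb E[x_jU_j^\top],\qquad \rho_j=x_j-e_j(x_0)-F_jU_j .
$$

The residual $\rho_j$ is orthogonal to the inputs and to all functions of $x_0$. Hence $\beta_j=\mathbb E\|\rho_j\|^2$ is the smallest $j$-step error of (1) over all dictionaries and matrices. This is the structural bias.

Let $\nu_{m,k}$ be the smallest mean squared error of an affine predictor of $x_{m+k}$ from $(x_m,u_m,\dots,u_{m+k-1})$. Such a predictor uses no lifting.

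**Theorem 4 (Prediction benefit).** Let Assumption 3 hold, and suppose that $F_mF_m^\top\succeq\sigma^2I$ with $\sigma>0$. Put $\kappa=\Lambda_m^2C_x/\sigma^2$. Then, for every $k\ge1$,

$$
\nu_{m,k}\le\mathcal I\,(2+\kappa)\Big(\sqrt{\beta_{m+k}}+\Lambda_k\sqrt{\beta_m}\Big)^2 . \tag{12}
$$

If $\mu_x$ is also invariant under the randomly driven plant, then

$$
\nu_{0,k}\le\mathcal I\,(2+\kappa)(1+\Lambda_k)^2\beta_{m+k}. \tag{13}
$$

*Proof.* Write $U=U_m$, $F=F_m$ and $Z=e_m(x_0)$. Split $F_{m+k}U_{m+k}=F'U+F''V$, where $V$ contains the last $k$ inputs. Put $\eta=\sqrt{\beta_{m+k}}+\Lambda_k\sqrt{\beta_m}$. By Kirszbraun's theorem, we may regard $e_k$ as a $\Lambda_k$-Lipschitz map on $\mathbb R^{n_x}$.

Since $\mathbb E[x_{m+k}\mid x_0,U]=e_k(x_m)$, the vector

$$
\begin{aligned}
\varepsilon&:=e_k(Z+FU)-e_{m+k}(x_0)-F'U\\
&=e_k(x_m-\rho_m)-e_k(x_m)+\mathbb E[\rho_{m+k}\mid x_0,U]
\end{aligned}
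$$

satisfies $\|\varepsilon\|_{L^2}\le\eta$.

Define $\psi(y)=\mathbb E\,e_k(y+FU)$. This map is $\Lambda_k$-Lipschitz, and it is continuously differentiable because $FU$ has a density. Let $\mathsf S$ be the score vector of $U$, with entries $-\varrho'/\varrho$. Taking conditional means and integrating by parts gives

$$
\mathbb E[\varepsilon\mid x_0]=\psi(Z)-e_{m+k}(x_0),\qquad \mathbb E[\varepsilon\,\mathsf S^\top\mid x_0]=\nabla\psi(Z)F-F',
$$

where $\nabla\psi$ is the Jacobian. Put $A=\mathbb E\nabla\psi(Z)$, so that $\|A\|\le\Lambda_k$, and set

$$
a_1^2=\mathbb E\|(\nabla\psi(Z)-A)F\|_F^2,\qquad a_2=\|AF-F'\|_F,\qquad a_3=\|\psi(Z)-e_{m+k}(x_0)\|_{L^2}.
$$

The functions $1$ and $\mathsf S_i/\sqrt{\mathcal I}$ are orthonormal. Bessel's inequality therefore gives $a_3^2+(a_1^2+a_2^2)/\mathcal I\le\eta^2$, and hence

$$
a_1^2+a_2^2+a_3^2\le\mathcal I\eta^2 . \tag{14}
$$

The map $e_m$ is $\Lambda_m$-Lipschitz. Applying the Poincaré inequality to each coordinate and summing gives

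$$
\operatorname{Var}\big(\psi(Z)-AZ\big)\le C_x\Lambda_m^2\,\mathbb E\|\nabla\psi(Z)-A\|_F^2\le\kappa a_1^2 .
$$

Finally,

$$
x_{m+k}-Ax_m-F''V=\big[e_{m+k}(x_0)-AZ\big]+(F'-AF)U+(\rho_{m+k}-A\rho_m).
$$

The three terms on the right are uncorrelated. Subtracting the mean and using (14), we obtain

$$
\nu_{m,k}\le(\sqrt\kappa\,a_1+a_3)^2+a_2^2+\eta^2\le\big(\mathcal I(1+\kappa)+1\big)\eta^2 .
$$

This proves (12).

Under invariance, $\nu_{m,k}=\nu_{0,k}$. Moreover, $\rho_{m+k}-\mathbb E[\rho_{m+k}\mid x_0,U_k]$ is the error of an $m$-step predictor of the form (1) started at $x_k\sim\mu_x$. Hence $\beta_m\le\beta_{m+k}$, and (13) follows. ∎

The matrix $F_mF_m^\top$ is an averaged controllability Gramian, so $\kappa$ compares the spread of the states with the spread produced by the inputs. At zero bias, (12) forces affine dynamics on the data from time $m$ onward, in line with the exact results in [4,5]. At positive bias it gives a quantitative version with no explicit dependence on dimension.

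## 5 Practical Guidelines

### 5.1 Certifying suboptimality

Under Assumptions 1 and 2, the nonlinear distortion in (9) can be estimated by regressing closed-loop trajectories on their references. Its population value is a lower bound on the cost that optimal full-preview control would save. For an odd plant started at rest, this test needs neither a model nor the solution of a nonlinear program.

### 5.2 Enlarging the dictionary or changing the model

In the setting of Theorem 3, a margin near one leaves little room for a larger dictionary to help. A large benefit requires every linear state feedback to have a small margin, as can happen when control is cheap. To escape the bounds, the controller must leave the fixed-gain class. State-dependent input matrices, online relinearization and bilinear lifts [12] can all do so.

### 5.3 Input constraints

A partial extension covers a nonempty closed convex set $\mathcal U$ of admissible input sequences. Let $W$ be standard, let $g<\infty$, and let Assumptions 1 and 2(i) hold. Put $\omega^2=\mathbb E\operatorname{dist}_R(s,\mathcal U)^2$.

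The input in (8) is a conditional mean of $s$. By Jensen's inequality, its mean squared distance to $\mathcal U$ is at most $\omega^2$. Projecting it onto $\mathcal U$ shows that the constrained optimal cost is at most $(\tau\sqrt p+\omega\sqrt{1+g^2})^2$. For fixed-gain controllers, the lower bounds in Theorems 1 and 2 therefore hold against the constrained optimum after subtracting

$$
2\tau\omega\sqrt{p(1+g^2)}+(1+g^2)\omega^2 .
$$

This is informative when the input targets rarely leave $\mathcal U$.

Constrained Koopman-MPC is fixed-gain if it uses one recursive lifted model, has fixed stage weights, and plans to the end of the run. Indeed, the vector $\mathbf F^\top\bar Q\mathbf r_t+\bar R\mathbf s_t$ is then a tail of the corresponding vector at time zero. Constrained MPC with a shorter horizon need not be fixed-gain.

## 6 Analytical Examples

### 6.1 Duffing oscillator

The first case study in [1] is

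$$
\dot x_1=x_2,\qquad \dot x_2=-0.2x_2+x_1-x_1^3+u .
$$

Its classical fourth-order Runge–Kutta map is polynomial and odd. After one step of length $T_s$ from rest, the position equals a linear function of $u$ minus $T_s^8u^3/384$. Theorem 2 thus applies with $m_0=1$. When tracking zero-mean white references as in Assumption 1, the regret per step has a positive floor for all sufficiently long runs, whatever the dictionary, data or horizon.

Theorem 3 gives nothing here, because the cubic term makes the global margin zero. There is no conflict with the successful regulation reported in [1], which uses a single fixed target.

### 6.2 Tightness of the prediction bound

Let $f(x,u)=x+\sigma u+\delta\varphi(x)$ with $\varphi$ Lipschitz, and let the initial state and inputs be standard Gaussian. Take $m=k=1$. Then $\beta_1=0$, $\mathcal I=1$, and $\kappa\to\sigma^{-2}$ as $\delta\to0$.

Let $\delta\to0$, and then let $\varphi(y)$ approach $y^2$ in mean square, where $y=x_0+\sigma u_0$. In this limit,

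$$
\frac{\nu_{1,1}}{\delta^2}\to2(1+\sigma^2)^2,\qquad \frac{\beta_2}{\delta^2}\to2(1+\sigma^2)^2-2 .
$$

The ratio $\nu_{1,1}/\beta_2$ tends to

$$
\frac{(\kappa+1)^2}{2\kappa+1}\ge\frac49(2+\kappa).
$$

Hence the factor $2+\kappa$ in (12) is tight within $9/4$ for every $\kappa$.

Some condition on the excitation is necessary. Take $f(x,u)=x+u+0.1\sin(2\pi x)$, binary inputs $u=\pm1$, and $x_0$ uniform on $[0,1]$. Every $x_j$ is a function of $x_0$ plus the sum of the inputs. All $\beta_j$ vanish, although $\nu_{1,1}>0$. Binary excitation can therefore hide the structural bias completely.

### 6.3 Discussion

The closed-loop theorems average over references that vary in all state and input directions. They do not cover regulation to one fixed target, process noise, or a reference covariance unrelated to $W$. If Assumption 2 fails, the proofs of the inequalities (9) and (10) still apply with $\mathbf{Reg}$ replaced by $\mathbf{Reg}+\max\{J^\star-p\tau^2,0\}$.

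The linear controller in Theorem 3 is generally time-varying and has memory. Its coefficients may depend on the fixed initial state. Lifting can additionally help with the free response from a random initial state, and Theorem 4 bounds the prediction benefit in that experiment.

## 7 Conclusion

In unconstrained tracking of matched Gaussian references with a consistent mean, the structural bias of a Koopman predictor has an unavoidable closed-loop price. The regret dominates the nonlinear distortion for every continuous plant. When a linear feedback has incremental margin $b>0$, no dictionary reduces the regret of linear control by more than the factor $b^{-2}$. Under smooth excitation, the prediction benefit is limited by the sensitivity of the plant and its control authority. It remains open to find the exact constant between $1+g^2/3$ and $1+g^2$, and to treat frequently active constraints.

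## A Proof of Lemma 3

The proof follows Gromov's method of repeated bisection [13–16]. We include it to obtain the second-moment statement and its odd version together. Three standard facts are used.

- **(F1)** A standard Gaussian vector conditioned on an open convex set has covariance at most $I$, and its marginals are log-concave [21].
- **(F2)** A real log-concave variable $Y$ has density at most $(\operatorname{Var}Y)^{-1/2}$ [22]. Consequently, $\operatorname{Var}Y\le16(\mathbb E|Y-t|)^2$ for every $t$.
- **(F3)** Let a finite group act freely and smoothly on a closed manifold, and linearly on a vector space of the same dimension. If some smooth equivariant map has exactly one orbit of zeros, all nondegenerate, then every continuous equivariant map has a zero. This is the invariance of the mod 2 zero count for sections of a vector bundle over the quotient [23, Chapter 5].

**Step 1: Bisection plans.** Put $M=\binom D{p+1}$. Let $V_0,V_1,\dots$ run periodically through the $M$ coordinate subspaces of dimension $p+1$. Fix a depth $n=qM$, where $q$ is a large integer.

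A *plan* assigns a unit vector $\vartheta_a\in V_j$ to each word $a\in\{+,-\}^j$ with $0\le j<n$. Starting from $C_\emptyset=\mathbb R^D$, define

$$
C_{a\pm}=\{x\in C_a:\ \pm(\vartheta_a^\top x-t_a)>0\},
$$

where $t_a$ is the median of $\vartheta_a^\top\xi$ given $\xi\in C_a$. Each cell at level $j$ is open and convex and has probability $2^{-j}$, so the medians are unique.

When plans converge, induction shows that the medians converge and that the cell indicators converge almost everywhere. The cell means therefore depend continuously on the plan.

**Step 2: Every plan satisfies the variance bound.** Let $c_j$ and $\Sigma_j$ be the conditional mean and covariance of $\xi$ given its cell at level $j$. Let $\vartheta_{(j)}$ be the vector used to cut that cell. Define

$$
\Delta_j=\mathbb E\operatorname{tr}\Sigma_j-\mathbb E\operatorname{tr}\Sigma_{j+1}=\mathbb E\|c_{j+1}-c_j\|^2 .
$$

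Along the cutting direction, each child's mean differs from its parent's mean by the conditional mean absolute deviation from the median. By (F1) and (F2),

$$
\mathbb E\big[\vartheta_{(j)}^\top\Sigma_j\vartheta_{(j)}\big]\le16\Delta_j .
$$

Since $\sum_j\Delta_j\le D$, some period $i\le j<i+M$ has total decrease at most $D/q$. Put $\Sigma=\Sigma_{i+M}$.

For $j$ in this period, a cell at level $i+M$ has at least $2^{-M}$ times the probability of its ancestor at level $j$. Hence $\Sigma\preceq2^M\Sigma_j$. Also $\Sigma\preceq I$ by (F1). The determinant of the principal submatrix of $\Sigma$ on $V_j$ is thus at most its smallest eigenvalue, which is at most $2^M\vartheta_{(j)}^\top\Sigma_j\vartheta_{(j)}$.

Let $\lambda$ be the $(p+1)$-th largest eigenvalue of $\Sigma$. The sum of all principal minors of order $p+1$ is at least $\lambda^{p+1}$. Therefore $\mathbb E\lambda^{p+1}\le2^{M+4}D/q$, and

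$$
\mathbb E\operatorname{tr}\Sigma_n\le\mathbb E\operatorname{tr}\Sigma\le p+D\,\mathbb E\lambda\le p+D\big(2^{M+4}D/q\big)^{1/(p+1)} .
$$

For large $q$, this is at most $p+\eta$ for every plan.

**Step 3: Some plan equalizes $G$.** The plans form a product of $2^n-1$ spheres of dimension $p$. Label the children $a\pm$ by their inward normals $\pm\vartheta_a$. The automorphism group of the binary tree, of order $2^{2^n-1}$, acts on plans by permuting these labels, and it permutes the cells in the same way. The action is free, because a nontrivial automorphism exchanges some pair of siblings and their normals are opposite.

For a leaf $a$, let $\Phi(a)$ be the value of $G$ at the mean of $C_a$. Regard $\Phi$ as an $\mathbb R^p$-valued function on the leaves, modulo constants. This gives a continuous equivariant map from plans to a vector space of dimension $p(2^n-1)$.

Let $P$ delete the last of the $p+1$ coordinates in each $V_j$. Define a second equivariant map by

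$$
\Phi_0(a_1\cdots a_n)=\sum_{j=0}^{n-1}a_{j+1}\,P\vartheta_{a_1\cdots a_j}.
$$

This is the Haar expansion with coefficients $P\vartheta_a$. It vanishes modulo constants exactly when every $\vartheta_a$ is one of the two unit vectors in $\ker P$. These $2^{2^n-1}$ zeros are nondegenerate, and they form one orbit because the action is free. By (F3), some plan makes $\Phi$ constant. Its value is the required $y$.

**Step 4: The odd case.** Keep only $\vartheta_\emptyset$ and the vectors in the subtree rooted at $+$. They form a product of $2^{n-1}$ spheres. Restrict $\Phi$ and $\Phi_0$ to the $2^{n-1}$ leaves of this subtree, and do not factor out constants. The domain and target both have dimension $p2^{n-1}$.

Use the product of the automorphism group of the subtree with the operation that negates all the vectors. This operation replaces every cell by its negative, so it negates both $\Phi$ and $\Phi_0$. The product group has order $2^{2^{n-1}}$. It acts freely, because every element involving the negation changes $\vartheta_\emptyset$.

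On these leaves, the root Haar function is constant, and the retained Haar functions form a basis. Thus $\Phi_0$ has exactly $2^{2^{n-1}}$ zeros, which are nondegenerate and form one orbit. By (F3), there is a choice for which $G$ vanishes at the mean of every leaf cell in $C_+$.

Partition $C_-$ by the negatives of these cells. This completes a plan, so Step 2 applies. Since $G$ is odd, it vanishes at the remaining means as well. ∎

## B Proof of Proposition 2

Let $\|\cdot\|$ denote the $L^2$ norm under a standard Gaussian variable $\alpha$. Choose a nonzero, odd, smooth, compactly supported function $h$ with $\mathbb Eh'(\alpha)=0$. Let $C$ bound $|h|$, $|h'|$ and $|h''|$. Put $\gamma=\sqrt{1+g^2}$ and $\tau=1$, and consider

$$
f(x,u)=gu+\delta\gamma\,h(\gamma x/g).
$$

Its incremental gain tends to $g$ as $\delta\to0$.

Apply an orthogonal change of coordinates to each pair $(x_{t+1},u_t)$:

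$$
\lambda_t=\frac{gx_{t+1}+u_t}{\gamma},\qquad \mu_t=\frac{x_{t+1}-gu_t}{\gamma}.
$$

On trajectories from rest,

$$
\lambda_0=\gamma u_0,\qquad\lambda_1=\gamma u_1+g\delta h(\lambda_0),\qquad\mu_0=0,\qquad\mu_1=\delta h(\lambda_0).
$$

The transformed references $\alpha_0,\alpha_1,\zeta_0,\zeta_1$ are independent standard Gaussians, and the cost is

$$
(\lambda_0-\alpha_0)^2+(\lambda_1-\alpha_1)^2+\zeta_0^2+\big(\delta h(\lambda_0)-\zeta_1\big)^2 . \tag{15}
$$

**Optimal cost.** Take $\lambda_1=\alpha_1$ and write $\lambda_0=\alpha_0+\delta t$. Since $\mathbb E[\zeta_1h(\alpha_0)]=0$,

$$
\frac{J^\star-2}{\delta^2}=\mathbb E\min_t\Big[t^2+h(\alpha_0+\delta t)^2-2\zeta_1\frac{h(\alpha_0+\delta t)-h(\alpha_0)}{\delta}\Big].
$$

The minimum lies between $-C^2\zeta_1^2$ and $C^2$. For each reference, the minimizers stay bounded as $\delta\to0$, so the minimum tends to $h(\alpha_0)^2-\zeta_1^2h'(\alpha_0)^2$. Dominated convergence gives

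$$
J^\star=2+\delta^2\big(\|h\|^2-\|h'\|^2\big)+o(\delta^2).
$$

**Koopman-MPC.** Use $H=1$, unit weights, and the exact one-step predictor with $\Psi(x)=h(\gamma x/g)$, $\mathbf E=\delta\gamma$ and $\mathbf F=g$. This controller selects $\lambda_t=\alpha_t$. Its cost is $2+\delta^2\|h\|^2$, so

$$
\mathbf{Reg}=\delta^2\|h'\|^2+o(\delta^2).
$$

**Linear controllers.** Since $x_1=gu_0$, both inputs of any linear controller are affine in $w$. Put $\eta=\|\lambda_0-\alpha_0\|_{L^2}$. The variable $h(\alpha_0)$ is orthogonal to all affine functions of $w$. Hence $h(\lambda_0)$ has distance at least $\|h\|-C\eta$ from those functions. Gaussian integration by parts also gives

$$
|\mathbb E[\zeta_1h(\lambda_0)]|=|\operatorname{Cov}(\zeta_1,\lambda_0)|\,|\mathbb Eh'(\lambda_0)|\le C\eta^2 .
$$

Substituting these estimates into (15) and minimizing over $\eta$, we obtain

$$
J\ge2+(1-2C\delta)\eta^2+\gamma^2\delta^2\big(\|h\|^2-2C\|h\|\eta\big)\ge2+\gamma^2\delta^2\|h\|^2-O(\delta^4),
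$$

uniformly over linear controllers.

The ratio of the two regrets is therefore at least $1+g^2\|h\|^2/\|h'\|^2-o(1)$. Finally, let $h$ approach the Hermite polynomial $\alpha^3-3\alpha$ in the Gaussian Sobolev norm. This can be done with an even cutoff, followed by a vanishing odd correction that restores $\mathbb Eh'=0$. Then $\|h\|^2/\|h'\|^2\to6/18=1/3$, which proves the proposition. ∎
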